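\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ai}{\operatorname{Ai}}

\title{Beeps without commitment: the leader's value when arrivals are rare and noisy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the fixed-point equation that Vasal's sequential decomposition assigns to Ely's beeps game, in which an informed leader wants a myopic follower to keep working. In the original two-state game, every solution gives the leader the payoff of silence, which is bounded in the horizon. We then let the state be i.i.d.\ after the email arrives, with the follower preferring to stop on average but willing to work in some states. A committed leader now obtains work in a fraction $c$ of the periods. Suppose that the arrival probability $p$ is small, in an explicit sense, and that initially the email may not have arrived. We prove that the leader's best equilibrium payoff over $T$ periods is $wT+\frac{3}{2\theta}\log T+O(1)$. Here $w<c$ solves the relative entropy equation $D(w\|c)=-\log(1-p)$, and $\theta$ is explicit. With discount factor $\delta$, and a follower who may randomize when indifferent, the best payoff is $w/(1-\delta)+A(1-\delta)^{-1/3}+O(1)$, where $A$ is given by the first zero of the Airy function. Markov equilibria attain both values.
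\end{abstract}

\section{Introduction}
Dynamic information design is a Stackelberg problem in which the leader's only instrument is what she says. Its standard example is the beeps game of Ely~\cite{El17} (see also~\cite{RSV17}). An email arrives with probability $p$ in each period. The leader sees this and the follower does not. The follower keeps working as long as he thinks it likely enough that no email is waiting, and the leader wants him to work. With commitment, her problem is an optimization over signaling rules.

Vasal~\cite{Va20} revisits this game as an application of his sequential decomposition of stochastic Stackelberg games. He lets each type of the leader optimize separately, with the belief update held at its equilibrium value, and observes that the resulting fixed-point equation gives a different utility from Ely's. The equation requires the leader to be willing to send every signal that she is prescribed, so it describes beeps without commitment. We ask what her signals are then worth, and how much of the commitment value a patient leader can keep.

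Earlier work suggests that she keeps very little. Lipnowski and Ravid~\cite{LR20} show that in one-shot cheap talk, a sender with state-independent preferences obtains only what she can secure after her worst signal. Kuvalekar, Lipnowski and Ramos~\cite{KLR22} show that with i.i.d.\ states and no feedback, repetition does not help such a sender. Positive results use a patient receiver whose actions are observed~\cite{RSV13,MS18}, or receivers who learn about past states~\cite{Pe23,BQ24}. Without feedback, Jain~\cite{Ja26} recently obtained the commitment value for irreducible pseudo-renewal chains. His equilibria are approximate, since the receiver must occasionally disregard his own belief in order to enforce a quota.

In this paper, we show that exact equilibria can do much better than silence, with a myopic follower and no feedback. In the two-state game, signals are indeed worthless. We add i.i.d.\ noise after the arrival, for instance a mail server that is sometimes down. Signals about this noise alone are also worthless. Together, however, the two pieces of information are valuable. Let $c$ be the long-run fraction of working periods under commitment. If $p$ is small and the email may not yet have arrived at the start, then the best equilibrium fraction is the root $w<c$ of
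\begin{equation}\label{eq:w}
D(w\|c):=w\log\frac wc+(1-w)\log\frac{1-w}{1-c}=\log\frac1{1-p}.
\end{equation}
Thus the leader's payoff grows linearly with the horizon, although the email arrives after $1/p$ periods on average. Her loss from lacking commitment is $c-w\sim\sqrt{2c(1-c)p}$ per period as $p\to0$. In this regime we determine her total payoff up to a bounded error. The second term is logarithmic in the horizon. Under discounting, where the follower must be allowed to randomize when indifferent, it is of order $(1-\delta)^{-1/3}$. We are not aware of earlier expansions of this kind for dynamic cheap talk.

Several ingredients come from elsewhere. Our backward recursion applies the securability argument of~\cite{LR20} period by period. A balance between relative entropy and the decay rate of a type appears in the reputation bounds of Ekmekci, Gossner and Wilson~\cite{EGW12}, where that type is behavioral; here all types are strategic and have the same preferences. The recursion turns out to move like a Fisher--KPP front. The coefficient $3/2$ is the one found by Bramson~\cite{Br78}, and we follow~\cite{HNRR13} in comparing with a linear problem that has an absorbing boundary. Airy corrections are known for time-inhomogeneous fronts~\cite{MZ16,NRR15}. A logarithmic correction also occurs in a different cheap-talk model, about the date of an event~\cite{Me26}. Our proofs do not rely on the theorems of these papers.

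Section~\ref{sec:model} gives the model, and Section~\ref{sec:prelim} the solution concept and two benchmarks. Section~\ref{sec:finite} contains the backward recursion and the finite horizon result. Section~\ref{sec:infinite} treats the infinite horizon, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendices.

\subsection{Notation}
We write $\Delta(S)$ for the probability distributions on a finite set $S$, $x_+=\max\{x,0\}$, $U(r-)$ for a left limit, and $\varphi^n$ for the $n$th iterate of a map $\varphi$. The odds of an event of probability $q$ are $q/(1-q)\in[0,\infty]$. The Airy function satisfies $\Ai''(u)=u\Ai(u)$. Its largest zero is $-a$, where $a=2.338\ldots$, and $\Ai'(-a)>0$. It decays faster than any exponential at $+\infty$, as do its derivatives. Constants may depend on the parameters $(p,\nu,g)$ of the model, but not on the horizon or the discount factor.

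\section{Model}\label{sec:model}
The leader privately observes a Markov chain $(X_t)_{t\ge1}$ on a finite set $\{0\}\cup\Omega$. State $0$ means that no email has arrived. Let $p\in(0,1)$, let $\lambda=1-p$, and let $\nu\in\Delta(\Omega)$ have full support. The kernel is
\[
Q(0|0)=\lambda,\qquad Q(\omega|0)=p\,\nu(\omega),\qquad Q(\omega|\omega')=\nu(\omega)\qquad(\omega,\omega'\in\Omega).
\]
In each period the leader sends a public signal from a finite set $M\supseteq\{0,1\}$. The follower, who sees only the signals, then works or stops for that period. The leader receives $1$ if he works and $0$ otherwise. As in~\cite{El17,Va20}, the follower is myopic. His gain from working in state $x$ is $g(x)$, where
\[
g(0)=1,\qquad r^*:=-\sum_{\omega\in\Omega}\nu(\omega)g(\omega)>0 .
\]
The leader maximizes the expected sum of her rewards, discounted by $\delta$. We consider a finite horizon $T$ with $\delta=1$, and an infinite horizon with $0<\delta<1$.

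The example of~\cite{Va20} is the case $\Omega=\{1\}$, $g(1)=-(1-p^*)/p^*$, where $p^*$ is the follower's belief threshold. We call the game \emph{noisy} if $g(\omega)\ge0$ for some $\omega\in\Omega$.

The initial distribution gives odds $r\in[0,\infty]$ to state $0$ and is proportional to $\nu$ on $\Omega$. Starting from state $0$ corresponds to $r=\infty$. Every later prior has the same form: if the posterior odds of state $0$ are $s$, the next prior odds are
\[
\varphi(s)=\frac{\lambda s}{1+ps},\qquad \varphi(\infty)=\frac\lambda p .
\]
At prior odds $r$, an uninformed follower is willing to work if and only if $r\ge r^*$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Equilibrium}
We use the fixed-point equation of~\cite[Sec.~VI-B]{Va20}, indexed by the belief before the signal. We allow dependence on the whole history $h$ of signals, so that our upper bounds also cover non-Markov behavior.

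\begin{definition}
An equilibrium assigns to each history $h$ a prior with odds $r_h$, a prescription $\gamma_h(\cdot|x)\in\Delta(M)$ for each state $x$, and a posterior and a probability of work $\alpha_h(m)$ for each signal $m$, such that:
\begin{enumerate}
\item[(a)] The posterior follows from Bayes' rule if $m$ has positive probability, and the prior at $hm$ is its image under $Q$.
\item[(b)] $\alpha_h(m)=1$ if the posterior mean of $g$ is positive, and $\alpha_h(m)=0$ if it is negative.
\item[(c)] There is a bounded function $W$, equal to zero after the last period if the horizon is finite, such that for all $h$ and $x$,
\begin{equation}\label{eq:fp}
W(h,x)=\max_{\gamma\in\Delta(M)}\sum_m\gamma(m)\Big[\alpha_h(m)+\delta\sum_{x'}Q(x'|x)W(hm,x')\Big],
\end{equation}
and $\gamma_h(\cdot|x)$ attains the maximum.
\end{enumerate}
It is \emph{Markov} if these objects depend on $h$ only through $r_h$ and, for a finite horizon, the date. It uses the \emph{threshold rule} if the follower works whenever he is indifferent.
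\end{definition}

The beeps example of~\cite{Va20} uses the threshold rule, while the general model there lets followers randomize.

\begin{lemma}\label{lem:type}
In every equilibrium, $W(h,x)=W(h)$ does not depend on $x$, and $W(h)=\alpha_h(m)+\delta W(hm)$ for every signal $m$ of positive probability.
\end{lemma}

Thus the leader earns the same amount along every sequence of signals that she may send.

\subsection{Silence and commitment}
The \emph{silent payoff} is $\sum_t\delta^{t-1}\mathbf 1\{\varphi^{t-1}(r)\ge r^*\}$. It is bounded uniformly in $T$ and $\delta$. The next lemma solves the example of~\cite{Va20}.

\begin{lemma}\label{lem:two}
If $|\Omega|=1$, every equilibrium with the threshold rule gives both types of the leader the silent payoff.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}. \emph{From now on the game is noisy.} For $\mu\in[0,1]$, let
\[
G(\mu)=\max\Big\{\sum_\omega\beta(\omega)g(\omega):\ 0\le\beta\le\nu,\ \sum_\omega\beta(\omega)=\mu\Big\},\qquad c=\max\{\mu:G(\mu)\ge0\}.
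\]
The function $G$ is concave and piecewise linear, with $G(c)=0$, $G(1)=-r^*$ and $0<c<1$. Hence there is $L>0$ such that
\begin{equation}\label{eq:G}
-r^*\,\frac{\mu-c}{1-c}\le G(\mu)\le-\frac{\mu-c}{L}\qquad(c\le\mu\le1).
\end{equation}

The number $c$ is the one-shot persuasion value at $\nu$~\cite{KG11}. A committed leader obtains at least $c$ per period by repeating the one-shot scheme and recommending work in state $0$. Conversely, under any scheme, the probability $\mu$ of work at date $t$ given $X_t\ne0$ satisfies $\varphi^{t-1}(r)+G(\mu)\ge0$, so $\mu\le c+L\varphi^{t-1}(r)$. The commitment value is therefore $cT+O(1)$, or $c/(1-\delta)+O(1)$.

\section{Computation of the best equilibrium}\label{sec:finite}
\subsection{Backward Recursion}
Consider a prescription with two signals, $1$ for ``work'' and $0$ for ``stop''. Let $\mu$ be the probability of signal $1$ given that the email has arrived, and let $s_1,s_0$ be the posterior odds. For $r<r^*$, define
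\[
\Sigma(r)=\big\{(\mu,s_1,s_0)\in[c,1]\times[0,\infty)^2:\ \mu s_1+(1-\mu)s_0\le r,\ \ \mu s_1+G(\mu)\ge0\big\}.
\]
The first constraint relaxes Bayes' rule, and the second is obedience. For a continuation value $U$, viewed as a function of the posterior odds, set
\[
\cT U(r)=\begin{cases}1+U(r),&r\ge r^*,\\[2pt]
\displaystyle\max_{(\mu,s_1,s_0)\in\Sigma(r)}\min\{1+U(s_1),\,U(s_0)\},&r<r^*.\end{cases}
\]
The recursion is as follows.
\begin{enumerate}
\item Initialize $V_0=0$.
\item For $n=0,\dots,T-1$, set $V_{n+1}=\cT(V_n\circ\varphi)$.
\end{enumerate}

\begin{theorem}\label{thm:rec}
In the noisy game with horizon $T$ and initial odds $r$, the leader's largest equilibrium payoff is $V_T(r)$. It is attained by a Markov equilibrium with the threshold rule, in which the follower works in exactly $V_T(r)$ periods with probability one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rec}.
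\end{proof}

In particular $V_T(0)=0$, so signals about the noise alone are worthless.

\subsection{Growth of the value}
For $p<c$, equation~\eqref{eq:w} has a unique root $w\in(0,c)$. Put
\[
\theta=\log\frac{c(1-w)}{w(1-c)}>0,\qquad\sigma^2=w(1-w).
\]
Our lower bounds use the condition
\begin{equation}\tag{A}\label{eq:A}
p\,r^*<\frac{c-w}{c}\,\min\Big\{\lambda w,\ \frac{1-c}{1-w}\Big\}.
\end{equation}
Expanding~\eqref{eq:w} gives $c-w\sim\sqrt{2c(1-c)p}$ as $p\to0$. Hence, for fixed $\nu$ and $g$, condition~\eqref{eq:A} holds for all small $p$.

\begin{theorem}\label{thm:finite}
Consider the noisy game with $p<c$, and let
\[
b_T=wT+\frac{3}{2\theta}\log T .
\]
\begin{enumerate}
\item[(a)] There is a constant $C$ such that $V_T(r)\le b_T+C$ for all $T\ge1$ and all $r$.
\item[(b)] If~\eqref{eq:A} holds, then $V_T(r)=b_T+O(1)$ for each fixed $r\in(0,\infty]$.
\end{enumerate}
\end{theorem}
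\begin{proof}
We estimate the smallest odds that support a given payoff. Appendix~\ref{app:barrier} constructs barriers for the linearized recursion. Appendix~\ref{app:upper} uses one of them to prove (a), and Appendix~\ref{app:lower} uses the other to prove the lower bound in (b).
\end{proof}

Informally, the strategy behind (b) is as follows. When the odds are small, the leader recommends work with probability about $c$ if the email has arrived, and about $w$ if it has not. A recommendation to stop is thus evidence that no email has arrived, and this evidence repays her for the lost period. Along a path with a fraction $w$ of work, the log-likelihood ratio grows at rate $D(w\|c)$, which by~\eqref{eq:w} cancels the decay of the odds. Along worse paths the odds climb back to $r^*$, where the follower works without being told anything.

\textbf{Remark:} The value $V_T$ is nonincreasing in $p$, since $\varphi$ is, and $w\to0$ as $p\uparrow c$. So (a) gives $V_T=o(T)$ when $p\ge c$. For $p<c$, some condition such as~\eqref{eq:A} is still needed. Rescaling $g$ on $\Omega$ keeps $c$ fixed and can make $r^*>\lambda/p$. Then, in every period after the first, some signal of positive probability makes the follower stop, and Lemma~\ref{lem:type} gives $V_T\le1$.

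\section{Infinite horizon case}\label{sec:infinite}
For $\delta<1$ the recursion becomes a contraction (Appendix~\ref{app:rec}). Let $V^\delta=\cT(\delta V^\delta\circ\varphi)$ be its fixed point. To turn $V^\delta$ into a Markov equilibrium, we use a second condition, which also holds for all small $p$:
\begin{equation}\tag{B}\label{eq:B}
(1+r^*)(1-\lambda^J)<c,\qquad\text{where } J=\Big\lfloor\frac1{1-w}\Big\rfloor+1 .
\end{equation}

\begin{theorem}\label{thm:disc}
Consider the noisy game with $p<c$, and let
\[
b^\delta=\frac{w}{1-\delta}+a\Big(\frac{\sigma^2}{2\theta(1-\delta)}\Big)^{1/3}.
\]
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, for all $\delta$ and $r$, every equilibrium payoff is at most $V^\delta(r)\le b^\delta+C$.
\item[(b)] Suppose that~\eqref{eq:A} and~\eqref{eq:B} hold. For all $\delta$ close to $1$, the payoff $V^\delta(r)$ is attained by a Markov equilibrium in which the follower may randomize when indifferent. Moreover, $V^\delta(r)=b^\delta+O(1)$ as $\delta\to1$ for each fixed $r\in(0,\infty]$.
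\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:rec} bounds equilibrium payoffs by $V^\delta$. Appendices~\ref{app:barrier}--\ref{app:lower} estimate $V^\delta$ together with $V_T$. Appendix~\ref{app:inf} constructs the equilibrium.
\end{proof}

In contrast with the finite horizon, the follower's randomization cannot be dropped.

\begin{theorem}\label{thm:arith}
Suppose that $\delta\in(0,1)$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$, as is the case for every rational $\delta$. Then every equilibrium of the noisy game with the threshold rule gives the silent payoff.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:inf}.
\end{proof}

\section{Example}\label{sec:example}
Suppose that the mail server is down with probability $1/4$, independently in each period. The follower is willing to work when the probability of a readable email is at most $1/2$. Thus $\Omega=\{\text{up},\text{down}\}$, $\nu=(3/4,1/4)$, $g(\text{up})=-1$ and $g(\text{down})=1$, so that $r^*=c=1/2$. Conditions~\eqref{eq:A} and~\eqref{eq:B} hold in each row below, where the constants are rounded.
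\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$p$ & $w$ & coefficient of $\log T$ & coefficient of $(1-\delta)^{-1/3}$\\\hline
$0.1$ & $0.275$ & $1.54$ & $1.09$\\
$0.01$ & $0.429$ & $5.26$ & $1.76$\\
$0.001$ & $0.478$ & $16.8$ & $2.61$\\\hline
\end{tabular}
\end{center}
Take $p=0.1$, a long horizon, and a start from state $0$. With a reliable server the leader obtains $7$ periods of work, by Lemma~\ref{lem:two}. With the unreliable server, silence gives her $11$ periods. Her best equilibrium gives her about $27\%$ of all periods, and commitment gives her $50\%$.

\section{Conclusion}\label{sec:conclusion}
In this paper, we determined what the type-by-type equation of~\cite{Va20} leaves to the leader in beeps. With two states it leaves the silent payoff. With i.i.d.\ noise after a sufficiently rare arrival, it leaves a positive fraction of all periods, given by~\eqref{eq:w}, and we found the best payoff up to a bounded error. Our conditions on $p$ are sufficient, and we do not claim that they are necessary. Finding the exact range of~\eqref{eq:w}, and treating followers with more than two actions, remain open.

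\appendices

\section{Proofs of the preliminary lemmas}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:type}]
Let $e(h)=\max_{x,x'}|W(h,x)-W(h,x')|$. By~\eqref{eq:fp}, $e(h)\le\delta\max_me(hm)$. Hence $e=0$, by backward induction or, if $\delta<1$, by boundedness. A signal of positive probability is optimal for some type, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Here the follower works exactly when the posterior odds are at least $r^*$. At every history, some signal of positive probability does not raise the odds. Since $\varphi$ is increasing, a path of such signals pays at most the silent payoff. Likewise, a path of signals that do not lower the odds pays at least the silent payoff. By Lemma~\ref{lem:type}, both paths pay the equilibrium payoff.
\end{proof}

\section{The recursion}\label{app:rec}
Let $\cU$ be the set of bounded, nondecreasing, right-continuous functions $U$ on $[0,\infty]$ with $U(0)=0$. Let $j(U)=\sup_{0<r\le\infty}(U(r)-U(r-))$ be the largest jump of $U$.

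Every triple in $\Sigma(r)$ satisfies $G(\mu)\ge-r>G(1)$. This keeps $\mu$ away from $1$, and by~\eqref{eq:G} it gives
\begin{equation}\label{eq:mu}
c\le\mu\le c+Lr .
\end{equation}
So $\Sigma(r)$ is compact. It increases with $r$, has a closed graph, and contains $(c,r,r)$.

\begin{lemma}\label{lem:T}
Let $U\in\cU$.
\begin{enumerate}
\item[(a)] $\cT U\in\cU$ and $U\le\cT U\le1+U$.
\item[(b)] $\cT U(r)\le U(2r/(1-c))$ if $r<r^*$ and $Lr\le(1-c)/2$.
\item[(c)] At every $r\ne r^*$, the jump of $\cT U$ is at most $j(U)$.
\item[(d)] $\cT U(r^*-)\ge\min\{1+U(r^*-),U(\bar s)\}$ whenever $0\le\bar s<r^*/(1-c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $U$ is upper semicontinuous, the maximum is attained, and $\cT U$ is upper semicontinuous and nondecreasing on $[0,r^*)$. The two bounds follow from $(c,r,r)\in\Sigma(r)$ and $\min\{s_0,s_1\}\le r$. They give monotonicity across $r^*$. Finally $\Sigma(0)=\{(c,0,0)\}$, so $\cT U(0)=0$.

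(b) By~\eqref{eq:mu}, $1-\mu\ge(1-c)/2$, so $s_0\le2r/(1-c)$.

(c) This is clear for $r>r^*$. For $r<r^*$, take an optimal triple. If $s_0=0$, then $\cT U(r)=0$. Otherwise, lowering $s_0$ slightly gives a triple in $\Sigma(r')$ for some $r'<r$. Hence $\cT U(r-)\ge\min\{1+U(s_1),U(s_0-)\}\ge\cT U(r)-j(U)$.

(d) For $\mu\in(c,1)$, put $s_1=r^*(\mu-c)/(\mu(1-c))$. By~\eqref{eq:G}, $(\mu,s_1,\bar s)\in\Sigma(r)$ for
\[
r=r^*-(1-\mu)\Big(\frac{r^*}{1-c}-\bar s\Big)<r^* .
\]
Let $\mu\uparrow1$, so that $s_1\uparrow r^*$.
\end{proof}

The set $\cU$ is complete in the supremum norm, and $\cT$ is monotone and nonexpansive. Hence $V_n$ and $V^\delta$ are well defined in $\cU$. Iterating (b) shows that, for fixed $n$ and $\delta$,
\begin{equation}\label{eq:zero}
V_n(r)\to0\quad\text{and}\quad V^\delta(r)\to0\qquad\text{as }r\to0 .
\end{equation}

\begin{lemma}\label{lem:bound}
In every equilibrium, $W(h)\le V_n(r_h)$ if $n$ periods remain, and $W(h)\le V^\delta(r_h)$ in the discounted game.
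\end{lemma}
\begin{proof}
Fix $h$ and write $r=r_h$. Let $U\in\cU$ and $e\ge0$. Suppose that $\delta W(hm)\le U(s)+e$ whenever $m$ has positive probability and posterior odds $s$. We claim that $W(h)\le\cT U(r)+e$. Below we consider only signals of positive probability, and use Lemma~\ref{lem:type}.

Some signal has posterior odds at most $r$, which proves the claim for $r\ge r^*$. Let $r<r^*$, and let $M_1$ be the set of signals with $\alpha_h(m)>0$. Put $\mu=\sum_\omega\nu(\omega)\gamma_h(M_1|\omega)$ and $q=r\gamma_h(M_1|0)$. Summing the follower's gains over $M_1$ gives $q+G(\mu)\ge0$, so $\mu<1$. Some signal outside $M_1$ has odds at most $s_0:=(r-q)/(1-\mu)$. Therefore $W(h)\le U(s_0)+e$.

If $s_0\le r$, the claim follows from $U\le\cT U$. Otherwise $\mu>0$ and $s_1:=q/\mu<r<s_0$. Some signal in $M_1$ has odds at most $s_1$, so $W(h)\le1+U(s_1)+e$. Since $(\max\{\mu,c\},s_1,s_0)\in\Sigma(r)$, the claim follows again.

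For a finite horizon, use induction with $e=0$. For $\delta<1$, the claim shows that the finite number $E=\sup_h(W(h)-V^\delta(r_h))_+$ satisfies $E\le\delta E$.
\end{proof}

\begin{lemma}\label{lem:attain}
Let $U\in\cU$ be continuous, or integer-valued with $j(U)\le1$. At every $r$ there are a prescription, posteriors and a best response $\alpha$ such that every signal $m$, with posterior odds $s$, satisfies $\alpha(m)+U(s)=\cT U(r)$. In the integer-valued case, $\alpha$ is the threshold rule.
\end{lemma}
\begin{proof}
Unused signals receive the posterior and response of a used one. If $r\ge r^*$ or $\cT U(r)=U(r)$, use a single signal and the threshold rule.

Otherwise $0<r<r^*$ and $v:=\cT U(r)>U(r)$. Take an optimal triple and lower $s_0$ to $\min\{s:U(s)\ge v\}$. Then $s_0>r$, and $U(s_0)=v$ under either assumption on $U$. Raise $s_1$ until $\mu s_1+(1-\mu)s_0=r$. Then $s_1<r$, so $U(s_1)<v\le1+U(s_1)$. Set $\alpha(0)=0$ and $\alpha(1)=v-U(s_1)\in(0,1]$. In the integer-valued case $\alpha(1)=1$.

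Consider the vectors $0\le\beta\le\nu$ of mass $\mu$. The quantity $\mu s_1+\sum_\omega\beta(\omega)g(\omega)$ is nonnegative at a maximizer defining $G(\mu)$. At $\beta=\mu\nu$ it equals $\mu(s_1-r^*)<0$. Choose $\beta$ at which it vanishes. Send signal $1$ with probability $\beta(\omega)/\nu(\omega)$ in state $\omega$ and with probability $\mu s_1/r$ in state $0$, and send signal $0$ otherwise. The posterior odds are $s_1$ and $s_0$. The follower is indifferent after signal $1$. After signal $0$, his expected gain has the sign of $r-r^*<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
By induction, $V_n$ is integer-valued and $j(V_n)\le1$. Indeed, let $U=V_n\circ\varphi$. Lemma~\ref{lem:T}(c) handles $r\neq r^*$, and part (d) with $\bar s=r^*$ gives $\cT U(r^*-)\ge U(r^*)=\cT U(r^*)-1$.

Apply Lemma~\ref{lem:attain} at every date and prior. All signals then give the same value, so~\eqref{eq:fp} holds with $W(h,x)=V_n(r_h)$ when $n$ periods remain. This equilibrium is optimal by Lemma~\ref{lem:bound}. The statement about the number of working periods follows from Lemma~\ref{lem:type}.
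\end{proof}

\section{Barriers}\label{app:barrier}
Assume $p<c$. In Appendices~\ref{app:barrier}--\ref{app:lower} we treat both horizons together. A \emph{stage} has a value function $V$, a target $b$ and a scale $\ell$. Hats denote the same objects one period later, so that $V=\cT U$ with $U=\delta\hat V\circ\varphi$.
\begin{itemize}
\item For a finite horizon, $(V,b,\ell)=(V_{n+1},b_{n+1},\sigma\sqrt{n+1})$ and $(\hat V,\hat b,\hat\ell)=(V_n,b_n,\sigma\sqrt n)$.
\item For an infinite horizon, put $\varepsilon=1-\delta$. Both triples equal $\big(V^\delta,b^\delta,(\sigma^2/(2\theta\varepsilon))^{1/3}\big)$, so that $b=w/\varepsilon+a\ell$.
\end{itemize}
Limits are taken as $\ell\to\infty$, and statements are made for all sufficiently large $\ell$.

To earn $v$ with a current reward $\xi\in\{0,1\}$, the leader needs the continuation $v_\xi=(v-\xi)/\delta$. Write $y=b-v$ and $y_\xi=\hat b-v_\xi$. Then $y_1=y_0+1/\delta$ and
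\[
y_\xi=y+\xi-w+d_\xi,\qquad
d_\xi=\begin{cases}-\frac3{2\theta}\log(1+\frac1n)&\text{(finite horizon)},\\[2pt]
\frac\varepsilon\delta(y+\xi-w-a\ell)&\text{(infinite horizon)}.\end{cases}
\]
Uniformly on $-\ell\le y\le b$ we have $-o(1)\le d_\xi\le1$. Uniformly on $-\ell\le y\le\ell^{3/2}$ we have $d_\xi=o(1)$.

Equation~\eqref{eq:w} and the definition of $\theta$ give
\begin{equation}\label{eq:tilt}
ce^{-\theta(1-w)}=\lambda w,\qquad(1-c)e^{\theta w}=\lambda(1-w).
\end{equation}
Let $\E$ denote expectation over $\xi\sim\mathrm{Bernoulli}(w)$. For a function $f$ given at every stage, define $\cD f(y)=\E[e^{-\theta d_\xi}\hat f(y_\xi)]-f(y)$. By~\eqref{eq:tilt}, the function $\psi(y)=e^{-\theta y}f(y)$ satisfies
\begin{equation}\label{eq:lin}
\frac{c\,\hat\psi(y_1)+(1-c)\hat\psi(y_0)}{\lambda}=\psi(y)+e^{-\theta y}\,\cD f(y).
\end{equation}

\begin{lemma}\label{lem:barrier}
There are constants $k,C>0$ and, at every stage, smooth functions $f^+,f^-$ such that:
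\begin{enumerate}
\item[(i)] $\cD f^+\le0\le\cD f^-$ on $[-\ell,b]$.
\item[(ii)] $f^\pm(y)\to y\mp k$ locally uniformly.
\item[(iii)] For each $\tau>0$ there is $Y_\tau>k$ such that, for large $\ell$, $f^+>0$ and $|(f^+)'|\le\tau f^+$ on $[Y_\tau,\infty)$.
\item[(iv)] $f^-(y)\le C(1+|y|)$ for $y\ge-\ell$, and $f^-(y)\le-e^{-\theta y/2}$ for $y\ge\ell^{3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z=y/\ell$. We take
\[
f^\pm(y)=\ell\,\Phi(z)\pm K\chi(z),
\]
where $K$ is a large constant and $\Phi,\chi$ are specified below. Let $q$ denote any smooth function that is $O(e^{-z})$ on $[-2,\infty)$ together with its first three derivatives. We first prove (i). All error terms are uniform on $-\ell\le y\le b$.

\emph{Finite horizon.} Here $-1\le z\le O(\sqrt n)$, and $y_\xi/\hat\ell=z+Z$ with
\[
Z=z\big(\sqrt{1+1/n}-1\big)+\frac{\xi-w+d_\xi}{\sigma\sqrt n}=O(n^{-1/2}).
\]
We have $\E Z=z/(2n)+O(n^{-3/2})$ and $\E Z^2=1/n+O((2+z)n^{-3/2})$. For $i\in\{0,1\}$ we also have $e^{-\theta d_\xi}(\hat\ell/\ell)^i=(1+1/n)^{(3-i)/2}$. Taylor's formula gives
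\[
\cD[\ell^iq(z)]=\ell^i\Big[\frac{q''+zq'+(3-i)q}{2n}+O\big(n^{-3/2}(2+z)e^{-z}\big)\Big].
\]
Take $\Phi(z)=ze^{-z^2/2}$. It solves $\Phi''+z\Phi'+2\Phi=0$, so $\cD[\ell\Phi]=O(n^{-1}(2+z)e^{-z})$. Take $\chi(z)=e^{-z}-Be^{-z^2/2}$. Then
\[
\chi''+z\chi'+3\chi=(4-z)e^{-z}-2Be^{-z^2/2}\le-\tfrac12(2+z)e^{-z}.
\]
The inequality is automatic for $z\ge10$, and holds on $[-1,10]$ once $B>1$ is large. Hence $\cD\chi\le-(2+z)e^{-z}/(8n)$, and (i) holds for large $K$.

\emph{Infinite horizon.} Put $u=z-a$ and $t=\sigma^2/(2\ell^2)$, so that $\theta\varepsilon=t/\ell$. The product $tu$ is bounded, because $-a-1\le u\le\theta w/t$. Hence $\theta d_\xi=tu+O(\ell^{-3})$, and
\[
e^{-\theta d_\xi}=1-tu+O\big((2+z)^2\ell^{-3}\big),\qquad
\frac{y_\xi}{\ell}-z=\frac{\xi-w}{\ell}+O\big((2+z)\ell^{-3}\big)=O(\ell^{-1}).
\]
Taylor's formula gives
\[
\cD[q(z)]=t\,(q''-uq)+O(\ell^{-3}).
\]
Take $\Phi(z)=\Ai(z-a)/\Ai'(-a)$, so that $\cD[\ell\Phi]=O(\ell^{-2})$. Take $\chi(z)=1-e^{-u}$. Since $\cD1=e^{-tu}-1+O(\ell^{-3})\le-t\min\{u,2\}+O(\ell^{-3})$, we get
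\[
\cD\chi\le-t\big[\min\{u,2\}+(1-u)e^{-u}\big]+O(\ell^{-3}).
\]
For $u\le2$ the bracket equals $e^{-u}+u(1-e^{-u})\ge e^{-2}$. For $u\ge2$ it exceeds $1$. Hence $\cD\chi\le-te^{-2}/2$, and (i) holds for large $K$.

\emph{The remaining properties.} In both cases $\Phi(0)=0$, $\Phi'(0)=1$, $\Phi>0$ on $(0,\infty)$, and $\chi(0)<0$. This gives (ii) with $k=-K\chi(0)$. The functions $\Phi',\chi,\chi'$ are bounded on $[-1,\infty)$, and $\Phi,\Phi'$ decay faster than any exponential. For large $z$, we have $\chi\ge e^{-z}/2$ and $|\chi'|\le2\chi$.

For (iii), note that $(f^+)'=\Phi'+K\chi'/\ell$. There is $z_\tau$ such that, for $z\ge z_\tau$ and large $\ell$, each term is at most $\tau K\chi/2\le\tau f^+/2$ in absolute value. For $0\le z\le z_\tau$, the derivative is bounded, while $f^+\ge c'y-C'$ with positive constants $c',C'$ independent of $\ell$. A large $Y_\tau$ therefore works.

The first bound in (iv) follows from $|\Phi(z)|=O(|z|)$. If $z\ge\sqrt\ell$, then $\ell\Phi(z)\le z^2\Phi(z)\le Ke^{-z}/4$. So $f^-\le-Ke^{-z}/4\le-e^{-\theta\ell z/2}$, which is the second bound.
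\end{proof}

\section{Part 1: Upper bound}\label{app:upper}
We prove that $V\le b+O(1)$. Let $H(v)=\inf\{s:V(\varphi(s))\ge v\}$, with $\inf\emptyset=\infty$.

\emph{Step 1: one period.} Suppose that $\hat H(v_\xi)\ge e_\xi$ for two finite numbers $e_0,e_1\ge0$. Then
\begin{equation}\label{eq:step}
H(v)\ge\min\Big\{r^*,\ \frac{ce_1+(1-c)e_0}{\lambda(1+Le_0)}\Big\}.
\end{equation}
Indeed, let $V(r)\ge v$ with $r=\varphi(s)\le\lambda s$. If $r\ge r^*$, then $s\ge r^*$. Otherwise an optimal triple satisfies $U(s_\xi)\ge v-\xi$, so $s_\xi\ge e_\xi$. By~\eqref{eq:mu},
\[
r\ge\mu e_1+(1-\mu)e_0\ge ce_1+(1-c-Lr)e_0,
\]
which gives~\eqref{eq:step}.

\emph{Step 2: a strict subsolution.} Let $\zeta=\frac12e^{-\theta(k+3)/2}$ and $f=f^-+\zeta e^{-\theta y/2}$. By Lemma~\ref{lem:barrier}(ii) and (iv), $f<0$ on $[-k-3,-k-1]$ and on $[\ell^{3/2},\infty)$. Put $I=[-k-1,\ell^{3/2}]$, which is contained in $[-\ell,b-1]$. Define $\psi(y)=e^{-\theta y}f(y)_+$ on $I$, and $\psi=0$ elsewhere. Then $\psi\ge e^{-\theta y}f$ on $[-k-3,\infty)$, and $\psi=O((1+|y|)e^{-\theta y})$.

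Uniformly on $I$,
\[
\cD[e^{-\theta y/2}]=e^{-\theta y/2}\big(\E e^{-\theta(\xi-w)/2}-1+o(1)\big),
\]
and $\E e^{-\theta(\xi-w)/2}>1$ by Jensen's inequality. Also $y_\xi\ge-k-3$ for $y\in I$. By~\eqref{eq:lin} and Lemma~\ref{lem:barrier}(i), there is a constant $\zeta'>0$ such that, with $R(y)=\zeta'e^{-3\theta y/2}$,
\[
\frac{c\,\hat\psi(y_1)+(1-c)\hat\psi(y_0)}\lambda\ge\psi(y)+4R(y)\qquad\text{whenever }\psi(y)>0 .
\]
On $I$ we have $\psi(y)\hat\psi(y_0)=O((1+|y|)^2e^{-2\theta y})=O(R(y))$. So there is $\eta_0>0$, independent of the stage, such that on $I$
\[
\eta_0L\hat\psi(y_0)\le1,\qquad\eta_0L\psi(y)\hat\psi(y_0)\le2R(y),\qquad\eta_0\big(\psi(y)+R(y)\big)\le r^*.
\]
Now let $0<\eta\le\eta_0$, and suppose that $\hat H(\hat b-y)\ge\eta\hat\psi(y)$ for all $y$. Wherever $\psi(y)>0$, inequality~\eqref{eq:step} gives
\begin{equation}\label{eq:gain}
H(b-y)\ge\min\Big\{r^*,\ \eta\,\frac{\psi(y)+4R(y)}{1+\eta L\hat\psi(y_0)}\Big\}\ge\eta\big(\psi(y)+R(y)\big).
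\end{equation}

\emph{Step 3: comparison.} At any fixed stage, $H(1)>0$ by~\eqref{eq:zero}, $\psi$ is bounded, and $b-y\ge1$ on $I$. Hence, for some $\eta\in(0,\eta_0]$,
\begin{equation}\label{eq:comp}
H(b-y)\ge\eta\psi(y)\quad\text{for all }y .
\end{equation}
For a finite horizon, choose $\eta$ at one large stage. By~\eqref{eq:gain}, the same $\eta$ works at all stages with more periods left. For an infinite horizon, take the largest $\eta\le\eta_0$ that satisfies~\eqref{eq:comp}. Since $R$ is bounded away from zero on $I$, inequality~\eqref{eq:gain} forces $\eta=\eta_0$.

In both cases~\eqref{eq:comp} holds with $\eta$ independent of the stage. Since $\psi(0)\to k+\zeta$, we get $H(b)\ge\eta k$. Fix $N$ with $\varphi^{N-1}(\infty)<\eta k$. Then $V(\varphi^N(\infty))<b$ at all large stages. Applying $\cT U\le1+U$ a total of $N$ times yields
\[
V_{n+N}(\infty)\le N+b_n,\qquad V^\delta(\infty)\le N+b^\delta,
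\]
for large $n$ and for $\delta$ close to $1$. Enlarging the constant covers the remaining $n$ and $\delta$. This proves Theorems~\ref{thm:finite}(a) and~\ref{thm:disc}(a). \hfill$\square$

\section{Part 2: Lower bound}\label{app:lower}
Assume~\eqref{eq:A}. We prove that $V(r)\ge b-O(1)$ for each fixed $r>0$.

\emph{Step 1: constants.} For $\rho>1$, write $\kappa=c+(1-c)\rho$. Choose $\tau\in(0,\theta/2)$ so small that $|\log\rho-\theta|\le2\tau$ implies
\begin{equation}\label{eq:tau}
p\,r^*\le\lambda c\,\frac{\kappa-1}{\kappa^2},\qquad p\,r^*e^{\theta w+4\tau}\le\lambda\,\frac{\kappa-1}{\kappa}.
\end{equation}
This is possible because $\kappa=c/w$ at $\tau=0$, and then, by~\eqref{eq:tilt}, the strict forms of these inequalities are exactly~\eqref{eq:A}.

Let $Y=Y_\tau+2$ and $\psi(y)=\Lambda e^{-\theta y}f^+(y)$, where the constant $\Lambda$ is defined by
\[
\Lambda e^{-\theta(Y+1)}(Y+1-k)=e^\tau r^* .
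\]
By Lemma~\ref{lem:barrier}(ii) and (iii), at all large stages
\begin{equation}\label{eq:psi}
|(\log\psi)'+\theta|\le\tau\ \text{ on }[Y-2,\infty),\qquad r^*\le\psi(Y+1/\delta)\le e^{2\tau}r^* .
\end{equation}
In particular $\psi$ is decreasing on $[Y-2,\infty)$.

\emph{Step 2: one period.} Let $C\ge0$, and suppose that
\begin{equation}\label{eq:ind}
\hat V(\varphi(\hat\psi(y)))\ge\hat b-y-C\qquad\text{for all }y\ge Y .
\end{equation}
We claim that $V(\varphi(\psi(y)))\ge b-y-\delta C$ for all $y\ge Y$.

This is trivial for $y>b$. For $Y\le y\le b$, put
\[
v=b-y,\qquad r=\varphi(\psi(y)),\qquad s_\xi=\hat\psi(y_\xi),\qquad\rho=s_0/s_1 .
\]
We have $y_0\ge Y-2$ and $y_1\ge Y+1-w-o(1)\ge Y$. Hence~\eqref{eq:psi} gives $|\log\rho-\theta|\le2\tau$ and $s_1\le r^*e^{\theta w+4\tau}$. By~\eqref{eq:lin} and Lemma~\ref{lem:barrier}(i), $\lambda\psi(y)\ge\kappa s_1$. Therefore
\begin{equation}\label{eq:r}
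r\ge\frac{\kappa s_1}{1+p\kappa s_1/\lambda}\ge s_1,
\end{equation}
where the last step uses the second inequality in~\eqref{eq:tau}. Since $y_1\ge Y$, hypothesis~\eqref{eq:ind} gives $1+U(s_1)\ge v-\delta C$. If $r\ge r^*$, then $V(r)=1+U(r)\ge1+U(s_1)$, and the claim follows.

Suppose that $r<r^*$. Then $s_1<r^*$, so $y_1>Y+1/\delta$ by~\eqref{eq:psi}. Thus $y_0>Y$, and~\eqref{eq:ind} gives $U(s_0)\ge v-\delta C$. It remains to find $\mu$ with $(\mu,s_1,s_0)\in\Sigma(r)$. Take
\[
\mu=c+c(1-c)s_1/r^*\in(c,1).
\]
By~\eqref{eq:G}, $G(\mu)\ge-cs_1\ge-\mu s_1$, which is obedience. By the first inequality in~\eqref{eq:tau} and by~\eqref{eq:r},
\[
\mu s_1+(1-\mu)s_0=\kappa s_1-\frac{c(\kappa-1)}{r^*}s_1^2\le\kappa s_1-\frac{p\kappa^2}{\lambda}s_1^2\le r .
\]
This proves the claim.

\emph{Step 3: iteration.} For a finite horizon,~\eqref{eq:ind} holds trivially at a fixed large $n=n_0$ with $C=b_{n_0}$. By Step~2 it holds for all larger $n$ with the same $C$. For an infinite horizon, it holds trivially with $C=b$, hence with $C=\delta^ib$ for every $i$, and hence with $C=0$.

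Given $r>0$, fix $y\ge Y$ with $\Lambda e^{-\theta y}(y-k)<r$. At all large stages $\varphi(\psi(y))\le\psi(y)\le r$, so $V(r)\ge b-y-C$. This completes the proof of Theorem~\ref{thm:finite}(b) and of the expansion in Theorem~\ref{thm:disc}(b). \hfill$\square$

\section{Equilibria of the discounted game}\label{app:inf}
\begin{proof}[Attainment in Theorem~\ref{thm:disc}(b)]
Let $U=\delta V^\delta\circ\varphi$. It suffices to show that $V^\delta$ is continuous. Lemma~\ref{lem:attain} then gives a Markov solution of~\eqref{eq:fp} with $W(h,x)=V^\delta(r_h)$.

Since $\varphi^J(s)=\lambda^Js/(1+(1-\lambda^J)s)$, condition~\eqref{eq:B} says that $\varphi^J(r^*/(1-c))>r^*$. Choose $\bar s<r^*/(1-c)$ with $\varphi^J(\bar s)\ge r^*$. Whenever $\varphi(s)\ge r^*$, we have $U(s)=\delta(1+U(\varphi(s)))$. Applying this $J$ times gives
\[
U(\bar s)-U(r^*)\ge\sum_{i=1}^J\delta^i-(1-\delta^J)U(r^*)\ge J(1-w)-o(1)\qquad(\delta\to1),
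\]
where the last step uses Theorem~\ref{thm:disc}(a). As $J(1-w)>1$, we get $U(\bar s)\ge1+U(r^*)$ for $\delta$ close to $1$. Parts (c) and (d) of Lemma~\ref{lem:T} now give $j(V^\delta)\le j(U)\le\delta j(V^\delta)$. Hence $V^\delta$ has no jumps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
Let $h_t$ be the history at the start of period $t$. The prior probability of state $0$ at $h_t$ has mean at most $\lambda^{t-1}$, which is summable. So $r_{h_t}\to0$ almost surely, and $W(h_t)\to0$ by Lemma~\ref{lem:bound} and~\eqref{eq:zero}. Under the threshold rule, work at date $t$ implies $W(h_t)\ge1$. Hence the set $S$ of working dates is almost surely finite.

By Lemma~\ref{lem:type}, $\sum_{t\in S}\delta^{t-1}$ equals the equilibrium payoff almost surely. By the assumption on $\delta$, distinct finite sets give distinct sums. So $S$ is almost surely constant. Averaging the follower's posterior gain at date $t$ over histories shows that $t\in S$ exactly when the unconditional mean of $g(X_t)$ is nonnegative. These are the working dates under silence. Finally, a nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$, by the rational root theorem.
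\end{proof}

\end{document}
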